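# A CONCAVE TRAFFIC MODEL UNDER PI-REGULATOR CONTROL CAN HAVE A NON-COMPUTABLE REGION OF ATTRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper establishes a limit on estimates of the region of attraction of a PI-regulated traffic reservoir. We start from any concave piecewise linear outflow function with rational data, which has a strict peak at the set-point and satisfies the known necessary conditions for global stabilization. We take any sufficiently small positive rational gains that are underdamped, i.e., $(k_1+k_2)^2<4k_2$. We show that an arbitrarily small concave piecewise linear modification of the peak gives a locally exponentially stable closed loop for which convergence from a given initial state is undecidable and the area of the region of attraction is not a computable number. For small gains the damping threshold is sharp: when $(k_1+k_2)^2\ge 4k_2$, every solution converges. Two examples illustrate the results.

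## 1. Introduction

Local ramp metering and urban gating are often designed with a model that has the following features:

- The vehicles accumulate in one reservoir of limited capacity.
- The outflow is a concave function of the storage.
- A PI-regulator with a constrained output keeps the storage where the outflow is largest.

Karafyllis and Papageorgiou [9] gave a nonlinear stability analysis of this loop. Without disturbances, it reduces to the planar system (equation (2.1) in [9])

$$\begin{aligned}x^+&=x-f(x)+\min(w+v^*,a-x),\\ w^+&=P\big(w-k_1(x^+-x)-k_2(x^+-x^*)\big)\end{aligned}\tag{1.1}$$

on $S=[0,a]\times[b_{\min},b_{\max}]$. Here $x$ is the storage, $w$ is the controlled inflow, $f$ is the outflow function and $P(w)=\max(b_{\min},\min(w,b_{\max}))$. The set-point $x^*>0$, the uncontrolled inflow $v^*\ge0$, the bounds $0\le b_{\min}<b_{\max}$ and the capacity $a>x^*+v^*+b_{\max}$ are fixed rational numbers. We write $\sigma=k_1+k_2$ and use the following assumption.

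**(H)** *The function $f$ is continuous and concave on $[0,a]$, satisfies $0\le f(x)\le x$ and attains its maximum at $x^*$. Moreover, $u^*:=f(x^*)-v^*\in(b_{\min},b_{\max})$ and*

$$f(x)>\min(b_{\min}+v^*,a-x)\quad\text{for all }x\in[x^*,a].\tag{1.2}$$

Under (H) and for $k_2>0$, the necessary conditions of Theorem 3.5 in [9] hold and $(x^*,u^*)$ is the only equilibrium point. We denote its region of attraction by $A\subseteq S$. Propositions 2.1 and 2.2 in [9] estimate $A$ by sublevel sets of Lyapunov functions, and Example 4.1 there proposes these estimates as a starting point for a numerical determination of the exact region. This raises three questions:

1) Can one decide whether a given initial state belongs to $A$?
2) Can the estimates be improved until they miss at most a prescribed area?
3) How do the answers depend on the gains?

We show that the first two answers are negative for a suitable fixed concave $f$, whenever the gains are positive, rational, small and satisfy $\sigma^2<4k_2$. This is the case of complex roots in [9]. For small positive gains with $\sigma^2\ge4k_2$ we show that $A=S$.

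Later work has provided nonlinear global stabilizers for freeway models [8] and exact PI gain regions for classes of continuous-time systems [16]. For polynomial systems and a finite time horizon, outer approximations of the region of attraction that converge in volume are available [7]. On the negative side, planar piecewise affine maps can simulate Turing machines [10,13], and stability is undecidable for saturated linear systems [2] and for polynomial vector fields [11] when the dimension is not restricted. Graça and Zhong obtained non-computable basins of attraction for an analytic map of $\Re^3$ and for computable smooth planar flows [5,6]. Logistic maps can be Turing complete for a suitable computable real parameter and observer [15].

These results do not apply to (1.1). Its dimension is two, its linear part is prescribed, and the only freedom is one *concave* scalar function, which we describe by finitely many rational numbers. To our knowledge, non-computability has not been shown before under such restrictions.

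The construction borrows three ideas. The first is the reversible counter machine of Morita [14]. The second is the canard, a solution that passes from an attracting to a repelling slow manifold ([1]; see [3] for piecewise linear systems). The third comes from the theory of homoclinic tangencies [4]: a long excursion can magnify a tiny perturbation into an arbitrary Hénon-like return map.

Section 2 answers questions (1) and (2), and Section 3 treats question (3). Section 4 contains examples, and Section 5 discusses what is left open.

**Notation.**

* A piecewise linear function is continuous and has finitely many pieces. It is *rational* if all slopes and intercepts are rational. A polygon or an interval is rational if its vertices are.
* $|\Omega|$ is the length of an interval or the area of a planar set.
* A real number is *computable* if an algorithm approximates it to any requested accuracy.

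## 2. Non-Computability Results

The main result of the paper is the following theorem.

**Theorem 2.1:** *Let $f_0$ be a rational piecewise linear function satisfying (H), with slope $p_1>0$ immediately to the left of $x^*$ and slope $-p_2<0$ immediately to the right. Let $k_1,k_2>0$ be rational numbers with*

$$\sigma<2\sqrt{k_2}<\min(p_1+\sigma,\;p_2-\sigma).\tag{2.1}$$

*Then for every $\epsilon>0$ there exists a rational piecewise linear function $f$ satisfying (H), which is constant near $x^*$, is within $\epsilon$ of $f_0$ and equals $f_0$ for $|x-x^*|\ge\epsilon$, such that the equilibrium point of (1.1) is locally exponentially stable and:*

*(a) no algorithm decides whether a rational point of $S$ belongs to $A$;*

*(b) the area $|A|$ is not a computable number.*

The second inequality in (2.1) follows from the first when $4\sqrt{k_2}\le\min(p_1,p_2)$. Part (b) gives a lower bound for the error of estimation methods.

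**Corollary 2.2:** *Let $f,k_1,k_2$ be as in Theorem 2.1. Consider any algorithm that produces semialgebraic sets $\Omega_1,\Omega_2,\ldots\subseteq S$, described with rational coefficients.*

*(a) If $\Omega_n\subseteq A$ for all $n$, then $|A\setminus\Omega_n|$ is not bounded above by any computable sequence of rationals tending to zero.*

*(b) If $\Omega_n\supseteq A$ for all $n$, then $\inf_n|\Omega_n\setminus A|>0$.*

Part (a) covers, for instance, sublevel sets of rational piecewise linear or piecewise polynomial Lyapunov functions of any complexity, together with their preimages under (1.1).

For the proofs, we set

$$\kappa=\sqrt{k_2},\qquad c=1-k_2,\qquad s^*=1-k_1,\qquad s_\pm=(1\pm\kappa)^2 .$$

Concavity gives $p_2(a-x^*)\le f_0(x^*)<a-x^*$, so $p_2<1$. Therefore (2.1) implies $\kappa<1/2$ and

$$s^*-p_1<s_-<s^*<1<s_+<s^*+p_2,\qquad c+s^*>1+\kappa.\tag{2.2}$$

Let $\theta>0$ and substitute

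$$x=x^*+\theta e,\qquad w=u^*-\theta(k_1e+k_2z),\qquad f(x)=f(x^*)+\theta\,(s^*e-\psi(e)).\tag{2.3}$$

Where no constraint is active, (1.1) becomes

$$e_{t+1}=\psi(e_t)-k_2z_t,\qquad z_{t+1}=z_t+e_{t+1},\tag{2.4}$$

and the solutions of (2.4) satisfy

$$e_{t+1}=ce_t+\psi(e_t)-\psi(e_{t-1}).\tag{2.5}$$

We call $\psi:\Re\to\Re$ *admissible* if it is convex and increasing and $\psi(e)=s^*e$ on $[0,1/2]$.

We will construct $\psi$ so that certain solutions run in laps. In each lap $e$ increases along a canard from large negative to large positive values, and then falls back. Two very small convex corrections of $\psi$ prescribe the position on the canard in the next lap, and these positions carry out a computation. If the computation terminates, the solution leaves the canard early and is captured by the equilibrium point.

Six facts are needed. The first one puts the computation in a suitable form.

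A *two-counter machine* has finitely many states, among them an initial state $q_0$ and a final state $q_f\ne q_0$, and two counters with values in $\{0,1,2,\ldots\}$. Each of its finitely many instructions leads from a state to a state. An instruction either adds $-1$, $0$ or $1$ to one counter (provided that the result is non-negative), or is one of the tests "$=0$", "$>0$" of one counter (and applies only when the test holds). The machine is *deterministic and reversible* if any two instructions with the same source, or with the same target, are the two tests of one counter.

Morita [14] proved that such machines simulate all deterministic counter machines. By the universality of counter machines [12], there is a deterministic reversible two-counter machine for which

$$K=\{h:\text{ the run from }q_0\text{ with counters }(h,0)\text{ reaches }q_f\}$$

is undecidable. We fix this machine and delete all instructions that leave $q_f$. We denote by $K_\infty$ the set of $h$ for which the run is infinite.

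**FACT I:** *There exist integers $\omega_1<\dots<\omega_M$ with the following property. For every interval $J$ of positive length and every rational $\rho>1$, there exist disjoint compact rational intervals $J_1<\dots<J_{M+1}$ in $J$, rational numbers $\gamma_i$ and a computable sequence of rational rectangles $Q_h\subseteq J^2$ of positive area, such that the recursion*

$$X_{\tau+1}=\gamma_i-\rho^{\omega_i}X_{\tau-1}\quad\text{if }X_\tau\in J_i,\ i\le M,\tag{2.6}$$

*started from any $(X_{-1},X_0)\in Q_h$, reaches $J_{M+1}$ if $h\in K$ and continues forever if $h\in K_\infty$.*

**Proof of Fact I:** We build a directed graph in which every vertex has a phase modulo 4 that increases by one along each edge. Odd phases carry counter 1 and even phases carry counter 2. The sign $\chi(y)$ of a vertex $y$ is $+1$ for phases 1 and 2, and $-1$ otherwise.

Each state $q$ is represented by a path $q^{(1)}\to q^{(2)}$ or $q^{(1)}\to q^{(2)}\to q^{(3)}$. We choose its initial phase and its length as follows. If two instructions enter $q$, the first vertex carries the counter they test. If two instructions leave $q$, the last vertex carries the counter they test. The path of $q_f$ has two vertices. For each instruction from $q$ to $\tilde q$, we join the last vertex of $q$ to $\tilde q^{(1)}$ through four to seven new vertices, so that the phases match. A vertex with two incoming or two outgoing edges is called *double*. No vertex has both.

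The vertices receive integer positions $\pi(y)$ at mutual distance at least 2, and scales $\varsigma(y)>0$, both specified below. Fix a rational $\vartheta\in(1/\rho,1)$. A counter value $n$ is represented by any $\xi\in\rho^{-n}[\vartheta,1]$, and it is stored at $y$ as

$$X=\pi(y)+\chi(y)\varsigma(y)\xi .$$

An ordinary vertex has one interval, given by $\xi\in[0,1]$, with weight $\pi(y)$. A double vertex has one interval for each of its two tests, given by $\xi\in[\vartheta,1]$ and $\xi\in[0,1/\rho]$. The lower of these has weight $\pi(y)$ and the upper has weight $\pi(y)+1$. Vertices without a predecessor or without a successor get no interval, except for $q_f^{(2)}$, whose interval is $J_{M+1}$. Every other interval determines a predecessor $y^-$ and a successor $y^+$. If its weight is $\omega$, we give it the rule

$$X_{\tau+1}=\pi(y^+)-\rho^{\omega}\big(X_{\tau-1}-\pi(y^-)\big).$$

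An instruction from $q$ to $\tilde q$ uses a fixed list of intervals, at the vertices from $q^{(2)}$ to $\tilde q^{(1)}$. For each counter, we require that the weights in this list at the vertices *not* carrying that counter add up to minus the increment of the counter. Each such sum contains two new vertices of the instruction, which occur in no other sum. We therefore fix all other positions first, and place these two at $L$ and at a constant minus $L$, with $L$ large. Finally, we put $q_f^{(2)}$ to the right of all other vertices. The weights do not depend on $\rho$.

All vertices $q^{(1)},q^{(2)}$ get one common rational scale. The other scales are defined successively along the paths by $\varsigma(y^+)=\rho^\omega\varsigma(y^-)$. If the common scale is small, the intervals are disjoint and ordered like their weights.

Since $\chi(y^+)=-\chi(y^-)$, the rules transport both representatives $\xi$ from $(q^{(1)},q^{(2)})$ to $(\tilde q^{(1)},\tilde q^{(2)})$. On arrival, each is multiplied by $\rho^{-1}$, $1$ or $\rho$, according to whether the increment is $1$, $0$ or $-1$. At a double vertex the stored number lies in the interval of the instruction being executed. Hence (2.6) follows the run of the machine.

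We let $Q_h$ consist of all representations of $(h,0)$ at $(q_0^{(1)},q_0^{(2)})$. An increasing rational affine change of $X$ moves everything into $J$ and preserves the form (2.6). ◁

The second fact describes the capture by the equilibrium point.

**FACT II:** *There exists $\varepsilon_0>0$, depending only on the gains, with the following property. For every $C>0$ there exists $R>0$ such that, if $\psi$ is admissible and*

$$|\psi(e)-s_-e|\le\varepsilon_0\quad\text{for all }e\in[-R,0],\tag{2.7}$$

*then every solution of (2.4) with $e_0\ge0>e_1$ and $|e_1|+|z_1|\le C$ converges to the origin and satisfies $|e_t|+|z_t|\le R$ for $t\ge1$.*

**Proof of Fact II:** The form $W=(1-k_1/2)e^2-k_2ez+k_2z^2$ is positive definite. With $g(e)=\psi(e)-s^*e$ and $\Sigma_t=e_t+e_{t+1}$, substitution of (2.4) gives

$$W_{t+1}-W_t=-\tfrac{k_1}{2}\Sigma_t^2+g(e_t)\Sigma_t.\tag{2.8}$$

On $(-\infty,1/2]$ the function $g$ is non-increasing with $0\le g(e)\le|e|$, and it vanishes on $[0,1/2]$.

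First consider any solution with $e_0,\dots,e_{T-1}\le1/2$. Suppose that $g(e_t)\Sigma_t>0$ for some $1\le t<T$. Then $e_t<0<e_{t+1}$, so (2.5) gives $e_{t-1}<e_t$ and $e_{t+1}\le ce_t+e_t-e_{t-1}$. Consequently $\Sigma_{t-1}<0$ and $\Sigma_{t-1}+\Sigma_t\le(3+c)e_t<0$, and therefore

$$g(e_{t-1})\Sigma_{t-1}+g(e_t)\Sigma_t\le g(e_t)(\Sigma_{t-1}+\Sigma_t)\le0 .$$

Each positive term with $t\ge1$ is thus cancelled by the preceding term. Summation of (2.8) yields

$$W_T+\tfrac{k_1}{2}\sum_{t<T}\Sigma_t^2\le W_0+|e_0||\Sigma_0|\le C_0W_0,\tag{2.9}$$

where $C_0$ depends only on the gains.

If $e_t\le1/2$ for all $t$, then $\Sigma_t\to0$. Write $\psi(e_t)-\psi(e_{t-1})=m_t(e_t-e_{t-1})$ with $m_t\in[0,1]$. Then (2.5) reads $(1+c+2m_t)e_t=\Sigma_t+m_t\Sigma_{t-1}$. Hence $e_t\to0$, and $z_t\to0$ by (2.4). By (2.9) and induction, there is a neighborhood $O$ of the origin, depending only on the gains, from which all solutions keep $|e_t|+|z_t|\le1/2$ and converge.

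Now take $R\ge1$ so large that $|e|+|z|\le R$ on a sublevel set of $W$ containing $\{|e|+|z|\le C\}$. Consider a solution as in the statement. Let $T$ be the first time after $1$ with $e_T\ge0$. By (2.8), $W_t\le W_1$ for $1\le t<T$. If $T=\infty$, the solution converges by the previous paragraph.

Otherwise, put $\zeta_t=e_t-(1-\kappa)e_{t-1}$. Equation (2.5) gives $e_2\le ce_1$, so $\zeta_2<0$. Since $c+s_-=2(1-\kappa)$, (2.5) and (2.7) give $\zeta_{t+1}\le(1-\kappa)\zeta_t+2\varepsilon_0$ for $2\le t<T$. Thus

$$e_T+(1-\kappa)|e_{T-1}|=\zeta_T\le2\varepsilon_0/\kappa .$$

Because $k_2z_{T-1}=\psi(e_{T-1})-e_T$, the state at time $T-1$ lies in $O$ if $\varepsilon_0$ is small enough. ◁

We turn to the canard. For positive slopes $s_t$, consider the linear recursion

$$y_{t+1}=(c+s_t)y_t-s_ty_{t-1}.\tag{2.10}$$

The ratio $y_{t+1}/y_t$ is obtained from $y_t/y_{t-1}$ by the increasing map $F_{s_t}$, where

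$$F_s(r)=c+s(1-1/r)\quad(r>0),\qquad F_s^{-1}(r)=\frac{s}{s+c-r}.$$

For $s\in(s_-,s_+)$ we have $F_s(r)<r$ for all $r>0$. For $\lambda\in(1,1+\kappa)$ and $\mu\in(1-\kappa,c)$, we define

$$\lambda'=1+\frac{k_2}{\lambda-1},\qquad\mu'=1+\frac{k_2}{\mu-1}.$$

Then $0<\mu'<\mu<1<\lambda<\lambda'$. The numbers $\lambda,\lambda'$ are the characteristic roots of (2.10) for the constant slope $\lambda\lambda'>s_+$. The numbers $\mu,\mu'$ are the roots for the constant slope $\mu\mu'<s_-$.

**FACT III:** *Arbitrarily close to $(1+\kappa,1-\kappa)$ there exist pairs $(\lambda_0,\mu_0)\in(1,1+\kappa)\times(1-\kappa,c)$ with the following property. For all $c_1,c_2>0$ there is a sequence of rational pairs $(\lambda,\mu)\to(\lambda_0,\mu_0)$ and of integers $n,m\to\infty$, along which $\lambda^n\mu^m\to c_1$ and $(\lambda')^n(\mu')^m\to c_2$.*

**Proof of Fact III:** The functions $\ln\lambda'/\ln\lambda$ and $\ln\mu'/\ln\mu$ have non-vanishing derivatives and range $(1,\infty)$. Let $\lambda(\nu)$ and $\mu(\nu)$ be their analytic inverses. Take $(\lambda_0,\mu_0)=(\lambda(\nu_0),\mu(\nu_0))$ with $\nu_0>1$ close to 1. The analytic function $\Lambda(\nu)=\ln\lambda(\nu)/|\ln\mu(\nu)|$ is positive and tends to zero as $\nu\to\infty$. It is therefore not constant on any interval.

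For $\nu$ in a small compact interval around $\nu_0$ and for large $n$, put

$$L=n\ln\lambda(\nu),\qquad\tilde\nu=\frac{\nu L-\ln c_2}{L-\ln c_1},\qquad m=\frac{L-\ln c_1}{|\ln\mu(\tilde\nu)|}.$$

The pair $(\lambda,\mu)=(\lambda(\nu),\mu(\tilde\nu))$ satisfies $\lambda^n\mu^m=c_1$ and $(\lambda')^n(\mu')^m=c_2$. As $n\to\infty$, we have $\tilde\nu\to\nu$ and $m/n\to\Lambda(\nu)$ uniformly. Hence, for large $n$, the continuous function $m$ takes an integer value on the interval. It remains to shrink the interval to $\nu_0$, and to replace each pair obtained by a sufficiently close rational pair. ◁

From now on, $(\lambda_0,\mu_0)$ is a fixed pair from Fact III with

$$s^*-p_1<\mu_0\mu_0',\qquad\lambda_0\lambda_0'<s^*+p_2.\tag{2.11}$$

Such a pair exists by (2.2).

**FACT IV:** *There exist an integer $N$, rational numbers $s_0,\dots,s_{N-1}$ and $\bar e_{-1},\dots,\bar e_N$ with*

$$s_-<s_0<s_1=s^*,\qquad\bar e_0<0,\qquad\bar e_1>1/2,$$

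*and a compact neighborhood $\mathcal N$ of $(\lambda_0,\mu_0)$ with the following property. For all $(\lambda,\mu)\in\mathcal N$ and $\ell\in(s_-,(s_-+s_0)/2)$, these numbers extend to a non-decreasing sequence $(s_t)_{t\in\mathbb Z}$ and a strictly increasing solution $(\bar e_t)_{t\in\mathbb Z}$ of (2.10), such that:*

*(i) The solution $\eta$ of (2.10) with $\eta_0=0$, $\eta_1=1$ satisfies $\eta_N=0<\eta_{N-1}$.*

*(ii) For $t>N$, we have $s_t=\lambda\lambda'$ and $\bar e_t=\lambda\bar e_{t-1}$. The slope $s_N$ depends only on $\lambda$, and $s_{N-1}<s_N<\lambda\lambda'$.*

*(iii) For $t<0$, we have $s_t\le\ell$. For $t\le-T$, where $T$ depends only on $\ell$, we have $s_t=\mu\mu'$ and $\bar e_t=\mu\bar e_{t-1}$.*

*(iv) All terms are continuous in $(\lambda,\mu)$, and they are rational if $\ell,\lambda,\mu$ are rational.*

*(v) Let $\psi_0$ be the admissible function with slope $s_t$ on $I_t=[\bar e_{t-1},\bar e_t]$. For every $R>0$, if $\ell$ is close enough to $s_-$, then $|\psi_0(e)-s_-e|\le\varepsilon_0/2$ on $[-R,0]$ for all $(\lambda,\mu)\in\mathcal N$.*

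**Proof of Fact IV:** We first arrange (i). Write $\beta_t=\eta_t/\eta_{t-1}$. With the constant slope $s^*$, these ratios start at $\beta_2=c+s^*>1+\kappa$ and decrease below 1 in finitely many steps. Choose a rational $\lambda_1\in(\lambda_0,1+\kappa)$ different from all of them, and put $s'=\lambda_1\lambda_1'$. There is an index $j\ge2$ with $F_{s^*}(\beta_j)<\lambda_1<\beta_j$. We set $s_1=\dots=s_{j-1}=s^*$.

The iterates of $F_{s'}^{-1}$ from any point of $[0,\lambda_1)$ increase to $\lambda_1$. For large $i$, the linear equation $F_{s_j}(\beta_j)=F_{s'}^{-i}(0)$ therefore has a rational solution $s_j\in(s^*,s')$. Put $N=j+1+i$ and $s_t=s'$ for $j<t<N$. Then (i) holds.

Next, fix a rational $r_N$ with $F_{s'}(r_N)<\lambda_0<r_N$, independently of $i$. Note that $r_N<\lambda_1$. Let $\bar e$ be the solution with $\bar e_j=\eta_j$ and $\bar e_{j+1}=F_{s'}^{-i}(r_N)\eta_j$, and write $r_t=\bar e_t/\bar e_{t-1}$. Then $r_t\ge r_N>1$ for $j<t\le N$. The difference $r_{j+1}-\beta_{j+1}$ is positive and tends to zero as $i\to\infty$. Hence $\bar e_t\to\eta_t$ for $0\le t\le j$. The Wronskian

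$$\eta_{t+1}\bar e_t-\eta_t\bar e_{t+1}\tag{2.12}$$

is multiplied by a positive slope at each step. It is negative at $t=j$ and equals $\bar e_0$ at $t=0$. So, for large $i$, the sequence $\bar e_0,\dots,\bar e_N$ is increasing, $\bar e_1$ is close to 1, and $\bar e_0$ is negative and as small as we wish.

Choose a rational $s_0\in(s_-,s^*)$. Equation (2.10) gives $\bar e_{-1}=((c+s_0)\bar e_0-\bar e_1)/s_0$, which is close to $-1/s_0$. We fix $i$ and $s_0$ so that $0<r_0<1-\kappa$ and

$$|\bar e_0|+(s_0-s_-)|\bar e_{-1}|\le\varepsilon_0/4.\tag{2.13}$$

Take $\mathcal N\subset(1,1+\kappa)\times(1-\kappa,c)$ so small that $F_{s'}(r_N)<\lambda<r_N$ on $\mathcal N$. The equation $F_{s_N}(r_N)=\lambda$ defines $s_N\in(s',\lambda\lambda')$. Setting $s_t=\lambda\lambda'$ for $t>N$ gives (ii).

For $t<0$, put $r_t=\min(\mu,F_\ell^{-1}(r_{t+1}))$, and define $s_t$ by $F_{s_t}(r_t)=r_{t+1}$. Since $F_\ell^{-1}(r)>r$ on $[0,c]$, the ratios reach $\mu$ after a number of backward steps that is bounded on $\mathcal N$, and they stay there. The slopes equal $\ell$ at first, then one slope lies in $[\mu\mu',\ell]$, and all the remaining ones equal $\mu\mu'$. This gives (iii) and (iv).

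Finally, the iterates of $F_{s_-}^{-1}$ from $r_0$ stay below $1-\kappa$. As $\ell\to s_-$, the number of steps with slope $\ell$ thus tends to infinity, uniformly on $\mathcal N$. Each backward step multiplies $|\bar e_t|$ by more than $1/c$. So $\psi_0$ has slope $\ell$ between $-R$ and $\bar e_{-1}$ when $\ell$ is close to $s_-$, and (v) follows from (2.13). ◁

Put $\bar z_t=(\psi_0(\bar e_t)-\bar e_{t+1})/k_2$. By (2.10), $(\bar e_t,\bar z_t)$ solves (2.4) with $\psi=\psi_0$. This solution is the canard. We define

$$E_t(X)=(1-X)\bar e_{t-1}+X\bar e_t,\qquad Z_t(X)=(1-X)\bar z_{t-1}+X\bar z_t,$$

$$\Pi_t(X,Y)=\big(E_t(X)+Y(\eta_t-\eta_{t-1}),\;Z_t(X)+Y\eta_t\big).$$

Each $\Pi_t$ is an affine bijection of the plane, because (2.12) does not vanish. The coordinate $X$ is the position along the canard, and $Y$ is the deviation from it. By linearity:

**(T)** *If $\psi$ agrees with the affine extension of $\psi_0|_{I_t}$ at the first component of $\Pi_t(X,Y)$, then (2.4) maps $\Pi_t(X,Y)$ to $\Pi_{t+1}(X,Y)$.*

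The next fact closes the lap.

**FACT V:** *There exists a compact interval $J\subseteq[1/3,2/3]$ of positive length, depending only on $(\lambda_0,\mu_0)$, with the following property. For every rational $\ell$ as in Fact IV, there is a sequence of rational pairs $(\lambda,\mu)\to(\lambda_0,\mu_0)$ and of rational affine functions*

$$\mathcal B(X,X')=\varepsilon_1X'+o(1)X+o(1),\qquad\mathcal D(X,X')=-\varepsilon_2X+o(1)X'+o(1),\tag{2.14}$$

*with $0<\varepsilon_1\to0$ and $\varepsilon_2/\varepsilon_1\to1$, such that for all $X,X'\in J$, system (2.4) with $\psi=\psi_0$ moves from $\Pi_{N+1}(X,\mathcal B(X,X'))$ to $\Pi_0(X',\mathcal D(X,X'))$. The number of steps does not depend on $X,X'$. Before arrival, $e$ avoids $I_0\cup I_N$ and the corners of $\psi_0$.*

**Proof of Fact V:** For integers $n,m$ to be chosen, we solve

$$\Pi_{n+1}(X,B)=\Pi_{1-m}(X',D)\tag{2.15}$$

for $(B,D)$. This equation says that $Z_{n+i}(X)+B\eta_{n+i}=Z_{i-m}(X')+D\eta_{i-m}$ for $i=0,1$.

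For $t>N$, the quantity $Z_t(X)$ is a constant plus $(X+\frac1{\lambda-1})\bar e_t$. The same holds for $t\le-T$ with $\mu$ in place of $\lambda$. Since (2.12) is negative for all $t$, we have

$$\bar e_n=C_1\lambda^n,\quad\bar e_{-m}=-C_2\mu^{-m},\quad\eta_n\sim-C_3(\lambda')^n,\quad\eta_{-m}\sim-C_4(\mu')^{-m}$$

for large $n,m$, uniformly on $\mathcal N$. The constants $C_1,\dots,C_4$ are positive and continuous in $(\lambda,\mu)$. Given $\varrho>0$, Fact III therefore provides a sequence along which

$$\frac{\bar e_{-m}}{\bar e_n}\to-\varrho,\qquad\frac{\eta_n}{\eta_{-m}}\to\frac{\varrho(\mu_0-\mu_0')}{\lambda_0'-\lambda_0}.\tag{2.16}$$

Put $\hat B=-B\eta_n/\bar e_n$ and $\hat D=-D\eta_{-m}/\bar e_n$. After division by $\bar e_n$, the linear system (2.15) converges coefficientwise to

$$U-\hat B=V-\hat D,\qquad\lambda_0U-\lambda_0'\hat B=\mu_0V-\mu_0'\hat D,$$

where $U=X+\frac1{\lambda_0-1}$ and $V=\varrho\big(\frac1{1-\mu_0}-X'\big)$. The limit system has the unique solution

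$$\hat B=\frac{(\lambda_0-\mu_0')U-(\mu_0-\mu_0')V}{\lambda_0'-\mu_0'},\qquad\hat D=\frac{(\lambda_0'-\mu_0)V-(\lambda_0'-\lambda_0)U}{\lambda_0'-\mu_0'}.\tag{2.17}$$

Both $\bar e_n/\eta_n$ and $\bar e_n/\eta_{-m}$ tend to zero. Hence the solution $(\mathcal B,\mathcal D)$ of (2.15) has the form (2.14), and the second limit in (2.16) gives $\varepsilon_2/\varepsilon_1\to1$.

We now choose $\varrho$. Let $X=X'=1/2$. As $\varrho$ increases from zero, the ratio $\hat B/U$ in (2.17) decreases to $-\infty$ from the value $\frac{\lambda_0-\mu_0'}{\lambda_0'-\mu_0'}$, which exceeds $\frac{\lambda_0-1}{\lambda_0'-1}$. We can thus fix $\varrho$ so that

$$\frac{\lambda_0-1}{\lambda_0'-1}<\frac{\hat B}{U}<\frac{1-1/\lambda_0}{1-1/\lambda_0'}.\tag{2.18}$$

We take $J$ around $1/2$ so small that (2.18) holds on $J^2$. Neither $\varrho$ nor $J$ depends on $\ell$.

It remains to check that (T) applies at every step. All the following estimates are uniform on $J^2$ and hold far enough along the sequence. Let $e_t$ be the first component of $\Pi_t(X,\mathcal B)$ for $N<t\le n$, and of $\Pi_t(X',\mathcal D)$ for $-m<t<0$. By (2.15) and (2.18),

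$$\frac{e_n}{\bar e_n}\to\Big(1-\frac1{\lambda_0}\Big)U-\Big(1-\frac1{\lambda_0'}\Big)\hat B>0,\qquad\frac{e_{1-m}}{\bar e_n}\to(\lambda_0-1)U-(\lambda_0'-1)\hat B<0 .$$

For each fixed $t$, the point $e_t$ is interior to $I_t$, since $\mathcal B,\mathcal D\to0$.

For $N<t\le n$, the number $e_t$ is a combination of $\lambda^t$ and $(\lambda')^t$, so $e_t/\lambda^t$ is monotone in $t$. At both ends of this range, and hence throughout it, $e_t/\lambda^t$ is bounded below by a positive constant. Thus $e_t>\bar e_N$ for all $t$ beyond a fixed index, and so for all $N<t\le n$.

In the same way, $e_t/\mu^t$ is bounded above by a negative constant for $-m<t\le-T$. Thus $e_t<\bar e_{-T}$ on this range. So (T) applies at every step, and $e_t$ avoids $I_0\cup I_N$ and the corners of $\psi_0$. ◁

The last fact describes the two corrections of $\psi_0$. Put $\alpha=1/(s_0|I_0|)$ and $\beta=\eta_{N-1}/|I_N|$. Let $G,H$ be convex piecewise linear functions on $[0,1]$ that vanish at $0$ and $1$ and have slopes in $[-\delta,\delta]$. We define $\psi=\psi_0$ outside $I_0\cup I_N$, and for $\xi\in[0,1]$ we set

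$$\psi(E_0(\xi))=\psi_0(E_0(\xi))+G(\xi),\qquad\psi\big(E_N(\xi-\beta H(\xi))\big)=\psi_0(E_N(\xi)).\tag{2.19}$$

**FACT VI:** *There exists a rational $\delta>0$ such that the following statements hold for all $\ell,\lambda,\mu$ as in Fact IV, all $G,H$ as above and all $X\in[1/3,2/3]$.*

*(i) The function $\psi$ is admissible, and $|\psi-\psi_0|\le\varepsilon_0/2$ on $(-\infty,0]$.*

*(ii) For $|D|\le\delta$, system (2.4) moves from $\Pi_0(X,D)$ to $\Pi_{N+1}(X,B)$, where $B$ is the unique solution in $[-3\delta,3\delta]$ of*

$$D+G(X+\alpha D)=B+H(X-\beta B).\tag{2.20}$$

*(iii) For every $B_0>0$ there exists $C$, independent of $\ell,\lambda,\mu,G,H,X$, such that the solution from $\Pi_{N+1}(X,B)$ with $B_0\le B\le3\delta$ satisfies $|e|+|z|\le C$ up to and including the first time with $e<0$. If there is no such time, the solution converges to the origin.*

**Proof of Fact VI:** Choose $\delta\le\varepsilon_0/2$ with $9\delta\max(\alpha,\beta)<1$, so small that the following conditions hold on $\mathcal N$:

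- The numbers $s_0\pm\delta/|I_0|$ lie in $((s_-+s_0)/2,\,s^*)$.
- The numbers $s_N/(1\pm\beta\delta)$ lie in $(s_{N-1},\lambda\lambda')$.
- The first component of $\Pi_t(X,Y)$ is interior to $I_t$ for $1\le t\le N+1$, $X\in[1/3,2/3]$ and $|Y|\le3\delta$.

The slopes of $\psi$ on $I_0$ and $I_N$ are $s_0+G'/|I_0|$ and $s_N/(1-\beta H')$, respectively. Both are non-decreasing and lie between the neighboring slopes. This gives (i).

Let $Y$ denote the left side of (2.20), so that $|Y|\le2\delta$. As a function of $B$, the right side has slopes in $[1/2,3/2]$ and covers $[-2\delta,2\delta]$. Hence $B$ exists and is unique.

Since $\eta_0=0$ and $\eta_{-1}=-1/s_0$, we have $\Pi_0(X,D)=(E_0(X+\alpha D),Z_0(X))$. The value of $\psi$ at this state is $\psi_0(E_0(X))+Y$, so the next state is $\Pi_1(X,Y)$. By (T) and $\eta_N=0$, the solution then reaches $\Pi_N(X,Y)=(E_N(X-\beta Y),Z_N(X))$. With $\xi=X-\beta B$, equation (2.20) gives $X-\beta Y=\xi-\beta H(\xi)$. The value of $\psi$ at this state is therefore

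$$\psi_0(E_N(\xi))=\psi_0(E_N(X))-s_N\eta_{N-1}B=\psi_0(E_N(X))+\eta_{N+1}B .$$

This proves (ii).

The solution in (iii) starts with $e>\bar e_N$. As long as $e$ increases, the solution follows $\Pi_t(X,B)$, where

$$\eta_t=-s_N\eta_{N-1}\,\frac{(\lambda')^{t-N}-\lambda^{t-N}}{\lambda'-\lambda}\qquad(t\ge N).$$

The first component of $\Pi_t(X,B)$ becomes negative by a time that depends only on $B_0$. Hence $e_t\le e_{t-1}$ occurs at a uniformly bounded time and state. From then on, (2.5) gives $e_{t+1}\le ce_t$ as long as $e_t\ge0$. So $z$ stays uniformly bounded, and the first negative value of $e$ is bounded as well, because $e_{t+1}\ge-k_2z_t$ when $e_t\ge0$. If $e$ never becomes negative, then $e_t\to0$, and $z_t\to0$ by (2.4). ◁

The six facts can now be combined.

**Proof of Theorem 2.1:** The constants $\varepsilon_0$, $\delta$ and the interval $J$ are already fixed. We make the remaining choices in the following order.

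*Step 1: Preliminary corrections.* Put $d_i=\rho^{\omega_i}$ and $g_i=(d_i-1)/(\alpha+\beta d_i)$ for $i\le M$. Then $g_1<\dots<g_M$. Choose a rational $\rho>1$ so close to 1 that $|g_i|<\delta/12$, and put $g_{M+1}=\delta/12$. Take $J_i,\gamma_i,Q_h$ from Fact I.

Let $L_1,\dots,L_{M+1}$ be the affine functions with slopes $g_i$ for which $L_i$ and $L_{i+1}$ cross at the midpoint of the gap between $J_i$ and $J_{i+1}$, and $\max_iL_i(1/2)=-\delta/6$. Each $L_i$ is negative on $[0,1]$ and exceeds $-\delta/3$ on $[1/3,2/3]$. Define

$$G_0(\xi)=\max\Big(-\delta\xi,\ \delta(\xi-1),\ \max_{i\le M+1}L_i(\xi)\Big),$$

and define $H_0$ by the same formula without $L_{M+1}$. On $J_i$, $i\le M$, the line $L_i$ is strictly larger than every other line in both maxima. On $J_{M+1}$ we have $G_0-H_0\ge2B_0$ for some $B_0>0$.

*Step 2: Choice of $\ell$.* The number $B_0$ determines $C$ by Fact VI(iii), and $C$ determines $R$ by Fact II. Fix a rational $\ell$ for which Fact IV(v) holds with this $R$. Then every $\psi$ of the form (2.19) satisfies (2.7). By Facts II and VI, for every such $\psi$ the solutions from

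$$\Pi_{N+1}(X,B),\qquad X\in J,\quad B_0\le B\le3\delta,\tag{2.21}$$

are uniformly bounded and converge to the origin.

*Step 3: Exact corrections.* Consider the sequence of Fact V for this $\ell$. Suppose that $X_{\tau+1}=\gamma_i-d_iX_{\tau-1}$. Elimination of $X_{\tau-1}$ from (2.14) gives the identity

$$\mathcal B(X_\tau,X_{\tau+1})=\tilde d_i\,\mathcal D(X_{\tau-1},X_\tau)+\tilde u_iX_\tau+\tilde v_i.\tag{2.22}$$

Its coefficients are rational, with $\tilde d_i=d_i\varepsilon_1/\varepsilon_2\to d_i$ and $\tilde u_i,\tilde v_i\to0$. For each $i\le M$, let $(g,\tilde g)$ solve the linear system

$$1+\alpha g=\tilde d_i(1-\beta\tilde g),\qquad g-\tilde g=\tilde u_i(1-\beta\tilde g).$$

The limit system has the unique solution $g=\tilde g=g_i$. Replace $L_i$ by $g\xi+L_i(0)$ in $G_0$, and by $\tilde g\xi+L_i(0)-\tilde v_i(1-\beta\tilde g)$ in $H_0$. We call the resulting functions $G$ and $H$. On these two lines, (2.20) reads

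$$B=\tilde d_iD+\tilde u_iX+\tilde v_i.\tag{2.23}$$

The new lines converge to $L_i$, and $\mathcal B,\mathcal D\to0$ on $J^2$. We fix a member of the sequence so far out that the following statements hold:

- The functions $G,H$ are of the kind required in (2.19), and (2.11) holds for $(\lambda,\mu)$.
- For $X\in J_i$, $i\le M$, and $D\in\mathcal D(J^2)$, the solution of (2.20) is given by (2.23), and neither argument in (2.20) is a corner.
- For $X\in J_{M+1}$ and $D\in\mathcal D(J^2)$, the solution of (2.20) satisfies $B\ge B_0$.

The last statement uses $G_0-H_0\ge2B_0$ and the slope bound $3/2$ for the right side of (2.20). This fixes a rational admissible function $\psi$, which is linear near zero.

Let $(X_\tau)$ follow (2.6) from $Q_h$. By Fact VI(ii), (2.22), (2.23) and Fact V, system (2.4) moves

$$\text{from }\ \Pi_0\big(X_\tau,\mathcal D(X_{\tau-1},X_\tau)\big)\ \text{ to }\ \Pi_0\big(X_{\tau+1},\mathcal D(X_\tau,X_{\tau+1})\big).$$

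The states with $\tau=0$ form a rational parallelogram $R_h$, which is computable from $h$. Its area is positive because $\varepsilon_2\ne0$.

If $h\in K_\infty$, every solution from $R_h$ has $e\le\bar e_0<0$ infinitely often, so it does not converge to the origin. If $h\in K$, every solution from $R_h$ reaches a state (2.21) and converges. All these solutions stay in one bounded set.

*Step 4: The outflow function.* The function $\phi(e)=s^*e-\psi(e)$ is concave and non-positive, and it vanishes near zero. By (2.11), its slopes lie in $[-p_2+\pi_0,\,p_1-\pi_0]$ for some $\pi_0>0$. For small rational numbers $\delta_1,\theta>0$, we put

$$f(x)=\min\Big(f_0(x),\ f_0(x^*)-\delta_1+\theta\,\phi\big((x-x^*)/\theta\big)\Big).$$

By the concavity of $f_0$, the second entry is at least $f_0(x)-\delta_1+\pi_0|x-x^*|$. Hence $0\le f_0-f\le\delta_1$, and $f=f_0$ for $|x-x^*|\ge\delta_1/\pi_0$. For small $\delta_1$, the function $f$ satisfies (H) and the requirements involving $\epsilon$.

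The second entry attains the minimum on a neighborhood of $x^*$ that does not depend on $\theta$. Choose $\theta$ so small that (2.3) maps the bounded set of Step 3 to states with $x$ in this neighborhood and with no constraint active. From now on, $R_h$ denotes the image under (2.3). We obtain

$$R_h\subseteq A\ \text{ for }h\in K,\qquad R_h\cap A=\emptyset\ \text{ for }h\in K_\infty.\tag{2.24}$$

Near the equilibrium point, (1.1) is affine, with non-real eigenvalues of modulus $\sqrt{s^*}<1$. So the equilibrium point is locally exponentially stable.

*Step 5: Non-computability.* No terminating algorithm answers "yes" on $K$ and "no" on $K_\infty$. Indeed, after a "yes" the run is finite and can be simulated to its end, and this would decide $K$. By (2.24), a membership test for $A$, applied to the center of $R_h$, would be such an algorithm. This proves (a).

The set $A$ is the union of the preimages, under all iterates of (1.1), of a small rational square around the equilibrium point. Each preimage is a computable finite union of rational polygons. Hence $|A\cap R_h|$ and $|A\setminus R_h|$ are limits of non-decreasing rational sequences that are computable from $h$. If their sum $|A|$ were computable, we could compute $|A\cap R_h|$ with an error below $|R_h|/3$. By (2.24), this would again give the impossible algorithm. This proves (b). ◁

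**Proof of Corollary 2.2:** The area of a bounded semialgebraic set is computable from its rational description. Indeed, the set is Jordan measurable, and it is decidable whether a grid square meets it or is contained in it. A bound as in (a) would therefore make $|A|$ computable. If the infimum in (b) were zero, an algorithm would approximate $|A|$ from above. By Step 5, an algorithm also approximates $|A|$ from below, so $|A|$ would be computable. ◁

**Remark 2.3:** The local results of [9] assume that $f\in C^1$. Theorem 2.1 and Corollary 2.2 also hold with a concave $C^1$ piecewise quadratic function $f$, if we drop the requirement $f=f_0$ near the other corners of $f_0$.

To see this, round every corner by a short rational parabolic arc. The computing solutions stay in finitely many compact sets that avoid the corners, so they do not change. The terminating ones arrive in the compact subset of $A$ that corresponds to $\Pi_0(J_{M+1}\times\mathcal D(J^2))$. Convergence from this set persists under uniformly small changes of $f$ away from $x^*$. Thus (2.24) still holds, and Step 5 applies with semialgebraic preimages.

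**Remark 2.4:** No constraint is active along the solutions that give (2.24). The phenomenon is therefore not caused by saturation. Since $A\ne S$, the construction also shows that concavity, local exponential stability and the necessary conditions of Theorem 3.5 in [9] together do not imply global stability.

## 3. Sharpness Results

The next proposition shows that the first inequality in (2.1) cannot be relaxed for small gains.

**Proposition 3.1:** *Let $f$ satisfy (H), and let $k_2>0$ and $2\sqrt{k_2}\le\sigma\le1-f'(0)$, where $f'(0)$ is the right derivative. Then $A=S$.*

**Proof:** Put $e=x-x^*$ and $\Delta=x^+-x$, so that $w^+=P(w-\sigma\Delta-k_2e)$. Define

$$\Gamma=\big[(1-\sigma)\Delta-f(x^+)+f(x)\big]-k_2e .$$

By concavity, the bracket is zero or has the sign of $\Delta$. If the inflow is not limited by $a-x$, then $\Gamma$ is the value that $w^++v^*-f(x^+)$ would have without $P$. The inflow is never limited when $e\le0$. We show that $x(t)$ is eventually monotone.

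CASE 1: $e(t)>0$ for all large $t$.

Suppose that $\Delta\le0$ at such a time. If the inflow is limited, then $x^+=a-f(x)$, and so $\Delta^+\le f(x)-f(x^+)\le0$. If $w^+=b_{\min}$, then $\Delta^+<0$ by (1.2). Otherwise $\Delta^+\le\Gamma\le0$. Thus the inequality $\Delta\le0$ persists once it occurs.

CASE 2: $e(t)\le0$ for all large $t$.

If $\Delta\ge0$ at such a time, then $\Delta^+\ge\min(\Gamma,\,b_{\max}-u^*)\ge0$. Thus the inequality $\Delta\ge0$ persists once it occurs.

CASE 3: $e>0\ge e^+$ at some time.

Let $g\in(0,1)$ be the smaller root of $g^2-\sigma g+k_2=0$. It satisfies $g-k_2=g(1-\sigma+g)>0$. We show that the solution enters the set $\mathcal C=\{e\le0,\ \Delta+ge\le0\}$ and stays there, which reduces this case to Case 2.

At the crossing the inflow is not limited, since $a-f(x)>x^*$. The lower bound of $P$ is not active, since $-\sigma\Delta-k_2e\ge k_1e>0$. Hence $\Delta^+\le\Gamma\le0$, and the next state is in $\mathcal C$.

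On $\mathcal C$ we have $e^+\le(1-g)e\le0$. There are three possibilities:

- If $\Delta\le0$, the lower bound is not active, and $\Delta^++ge^+\le\Gamma+ge^+\le(g-k_2)e\le0$.
- If $\Delta>0$ and the lower bound is not active, then $f(x^+)\ge f(x)$, and $\Delta^++ge^+\le(1-\sigma+g)(\Delta+ge)\le0$.
- If $\Delta>0$ and $w^+=b_{\min}$, consider the convex function $y\mapsto b_{\min}+v^*-f(y)+g(y-x^*)$. It is non-positive at $x$ and at $x^*$, hence also at $x^+\in[x,x^*]$, where it equals $\Delta^++ge^+$.

So $\mathcal C$ is invariant.

In all cases $x(t)$ has a limit $\bar x$, and $\Delta\to0$. If $\bar x>x^*$, then eventually $w=b_{\min}$, which contradicts (1.2). If $\bar x<x^*$, then eventually $w=b_{\max}$ and $\Delta\ge b_{\max}-u^*>0$, which is again a contradiction. Hence $\bar x=x^*$, and the first equation of (1.1) gives $w\to u^*$. ◁

**Remark 3.2:** Let $f_0$ be as in Theorem 2.1, and consider positive rational gains with $4\sqrt{k_2}\le\min(p_1,p_2)$ and $\sigma\le1-f_0'(0)$. Then question (3) has a complete answer. If $\sigma^2\ge4k_2$, every modification of $f_0$ near its peak that satisfies (H) has $A=S$. If $\sigma^2<4k_2$, there are arbitrarily small modifications of this kind for which $|A|$ is not computable.

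## 4. Illustrative Examples

Both examples use $x^*=10$, $v^*=1$ and $b_{\min}=0$.

**Example 4.1:** Consider the triangular diagram $f_0(x)=\min\big(x/2,\ 5-(x-10)/4\big)$ with $a=25$ and $b_{\max}=8$. Assumption (H) holds, since $f_0\ge1.25$ on $[10,25]$. Here $p_1=1/2$ and $p_2=1/4$. Let $k_2=1/400$.

For $0.0975\le k_1\le0.4975$, Proposition 3.1 gives $A=S$ for $f_0$ and for every modification of its peak that satisfies (H). For every rational $k_1\in(0,0.0975)$, Theorem 2.1 applies.

In particular, the choice $k_1=0.08$ gives $2k_2<\sigma^2<4k_2$. When $f'(x^*)=0$ and $\sigma<2$, the first of these inequalities is the gain condition of Proposition 2.1 in [9]. That proposition therefore provides a Lyapunov estimate of $A$ for the $C^1$ function of Remark 2.3. By Corollary 2.2, no algorithm can enlarge this estimate to semialgebraic subsets of $A$ that miss at most any requested area. ◁

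**Example 4.2:** Consider the parabolic diagram $\bar f(x)=2.5-(x-10)^2/40$ with $a=16$ and $b_{\max}=4$. For a positive integer $n$, let $f_0$ be its piecewise linear interpolant at the multiples of $2/n$. Then (H) holds, $p_1=p_2=1/(20n)$ and $|f_0-\bar f|\le1/(40n^2)$.

Theorem 2.1 applies with $k_2=1/(80n)^2$ and any rational $k_1\in(0,2\sqrt{k_2}-k_2)$. It gives a concave outflow function within $161\,k_2$ of the parabola for which $|A|$ is not computable. ◁

## 5. Concluding Remarks

For the rational gains in (2.1), a single reservoir with a suitable concave piecewise linear outflow has a region of attraction with undecidable membership and non-computable area (Theorem 2.1). Estimates such as those in [9] therefore cannot be developed into a general method of guaranteed accuracy (Corollary 2.2). For small gains, critical damping is the exact threshold for this obstruction (Proposition 3.1 and Remark 3.2).

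The outflow functions constructed here have many pieces and are tuned exactly. We make no claim about typical outflow functions, or about the family $px\exp(-cx^\delta)$ used in [9]. Two problems stay open. The first is the smallest number of pieces for which Theorem 2.1 holds. The second is whether *global* stability of (1.1) is decidable for rational concave piecewise linear $f$.

## References

[1] E. Benoît, J.-L. Callot, F. Diener and M. Diener, "Chasse au canard", *Collectanea Mathematica*, 32, 1981.

[2] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, "The Stability of Saturated Linear Dynamical Systems Is Undecidable", *Journal of Computer and System Sciences*, 62, 2001, 442–462.

[3] M. Desroches, A. Guillamon, E. Ponce, R. Prohens, S. Rodrigues and A. E. Teruel, "Canards, Folded Nodes, and Mixed-Mode Oscillations in Piecewise-Linear Slow-Fast Systems", *SIAM Review*, 58, 2016, 653–691.

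[4] S. Gonchenko, D. Turaev and L. Shilnikov, "Homoclinic Tangencies of Arbitrarily High Orders in Conservative and Dissipative Two-Dimensional Maps", *Nonlinearity*, 20, 2007, 241–275.

[5] D. S. Graça and N. Zhong, "An Analytic System with a Computable Hyperbolic Sink Whose Basin of Attraction Is Non-Computable", arXiv:1409.1163.

[6] D. S. Graça and N. Zhong, "Robustness of Non-Computability", arXiv:2109.15080.

[7] D. Henrion and M. Korda, "Convex Computation of the Region of Attraction of Polynomial Control Systems", arXiv:1208.1751.

[8] I. Karafyllis, M. Kontorinaki and M. Papageorgiou, "Global Exponential Stabilization of Freeway Models", arXiv:1408.5833.

[9] I. Karafyllis and M. Papageorgiou, "Stability Results for Simple Traffic Models Under PI-Regulator Control", arXiv:1308.2505.

[10] P. Koiran, M. Cosnard and M. Garzon, "Computability with Low-Dimensional Dynamical Systems", *Theoretical Computer Science*, 132, 1994, 113–128.

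[11] M. Korda, "Lyapunov Stability of Polynomial Vector Fields Is Undecidable", arXiv:2609.22058.

[12] M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.

[13] C. Moore, "Unpredictability and Undecidability in Dynamical Systems", *Physical Review Letters*, 64, 1990, 2354–2357.

[14] K. Morita, "Universality of a Reversible Two-Counter Machine", *Theoretical Computer Science*, 168, 1996, 303–320.

[15] C. Rojas and M. Yampolsky, "The Computational Capacity of the Logistic Family", arXiv:2611.03028.

[16] C. Zhao, "Exact PID and PI Gain Regions for Uncertain Non-Affine MIMO Systems", arXiv:2609.11130.
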